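# Worst-Case Convergence Rates of Block Coordinate Descent for Semi-Nonnegative Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly the block coordinate descent method BCD-SubG of Cai, Ding, Li and Huang can converge on semi-nonnegative independent component analysis (Semi-NNICA). For the $n\times n$ indirect-fit model with $n$ large, we construct positive definite data with arbitrarily small noise and an interior global minimizer. From an open set of initial points, and for every admissible pair selection, the error after $k$ iterations has exact order $k^{-1/(2\omega-2)}$, where $\omega\ge 2^{cn^2}$. Every run on every instance is within $O(k^{-9^{-n^2}})$ of its limit, so the worst-case exponent is $2^{-\Theta(n^2)}$. For noise-free data, convergence to a positive nonsingular exact solution is linear. On the boundary, however, $\omega\ge2^{cn^2/\log n}$ occurs with one noise-free slice and a solution that is unique up to column permutations. This boundary result extends to the direct-fit model with $m<n$ sources and $m$ large, with $m$ in place of $n$, after a rank-one shift of the data that offsets the penalty. It rests on a unique square completely positive factorization whose best Hölder stability exponent is $1/\omega$.

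**Keywords.** Semi-nonnegative independent component analysis, block coordinate descent, Łojasiewicz exponent, lower bound, completely positive factorization.

## 1. Introduction

We study the speed of *block coordinate descent* on two minimization problems over the set $\Delta_n^m$ of nonnegative $n\times m$ matrices with unit column sums. Their objectives are

$$f_{\rm dir}(A,D)=\sum_{\ell=1}^L\|C^{(\ell)}-AD^{(\ell)}A^{\mathsf T}\|^2+\lambda\sum_{\ell=1}^L\|D^{(\ell)}\|^2,\tag{1}$$

$$f_{\rm indir}(A)=\sum_{\ell=1}^L\big\|\operatorname{offdiag}\big(A^{\mathsf T}(C^{(\ell)})^{-1}A\big)\big\|^2.\tag{2}$$

The *slices* $C^{(\ell)}$ are symmetric $n\times n$ matrices, with $n\ge2$. In the *direct-fit* model (1), we have $n\ge m$ and $\lambda>0$, and the $D^{(\ell)}$ are diagonal. In the *indirect-fit* model (2), we have $n=m$ and nonsingular slices. Both models arise in Semi-NNICA, where $A$ is an unknown nonnegative mixing matrix. The data are *noise-free* if $C^{(\ell)}=AD^{(\ell)}A^{\mathsf T}$ for some $A\in\Delta_n^m$ and diagonal $D^{(\ell)}$.

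Cai, Ding, Li and Huang [1] solve (1) and (2) by BCD-SubG, which moves mass between two entries of one column at a time. They prove that the iterates always converge. If the iterates eventually stay away from the boundary, they also obtain a rate in terms of the Łojasiewicz exponent $\theta$ at the limit. The rate is linear for $\theta=1/2$ and $O(k^{-\theta/(1-2\theta)})$ otherwise. We ask how small $\theta$ can be, whether the algorithm is really that slow, and what happens on the boundary. The boundary matters because only active nonnegativity constraints can isolate a solution that is otherwise not isolated.

Earlier work on these questions falls into three groups. First, for general polynomials of fixed degree, $1/\theta$ is at most exponential in the number of variables [5], and chains of squarings show that this is unavoidable [9]. An exponentially small rate exponent was recently exhibited for the generalized Reimpell–Werner iteration [14].

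Second, the known exponents of factorization problems are much milder. Unconstrained least-squares matrix factorization has $\theta\ge1/4$ at its global minimizers [8], and the exponent of deep factorization is governed by the depth [6]. Unitary joint diagonalization has $\theta=1/2$ under a Morse–Bott condition [17]. Sublinear examples for alternating least squares are discussed in [7].

Third, Krone and Kubjas [10] study uniqueness of nonnegative and completely positive factorizations through rigidity. Factorizations that are locally but not infinitesimally rigid are known [10, 13]. Shitov [15] encodes polynomial equations in nonsymmetric nonnegative factorizations. His encoding spends new rows and columns on each operation, so a matrix of order $n$ holds $O(n)$ squarings. We know of no earlier example for (1), (2), or completely positive factorization in which $\theta$ tends to zero with the dimension.

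A small example, of a kind familiar from the theory of completely positive matrices [3], shows the mechanism. Let $B^*$ have the five columns $e_i+e_{i+1}$, with indices modulo 5, and let $C=B^*B^{*\mathsf T}$. The pentagon has no triangle. Hence every nonnegative $5\times5$ factor of $C$ has columns $u_ie_i+v_ie_{i+1}$ with $u_iv_i=1$. Taking traces gives $\sum_i(u_i-v_i)^2=0$, so the factor is unique up to column order. Yet the choice $u_i=1+t$, $v_i=1/(1+t)$ changes $C$ by only $O(t^2)$. We shall fit almost $n^2$ successive squarings into a matrix of order $n$.

Our contributions are the following. The lower bounds hold in all sufficiently large dimensions, from an open set of initial points, and for every admissible pair selection.

- For the indirect-fit model, the worst-case exponent is $2^{-\Theta(n^2)}$. The rate bound of [1] is attained with such an exponent at an interior global minimizer, with arbitrarily small noise and at most $n(n+1)$ slices.
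- For the noise-free indirect-fit model, convergence to a positive nonsingular exact solution is linear. On the boundary, the exponent can be $2^{-\Omega(n^2/\log n)}$, even with one slice and an identifiable mixing matrix.
- For the direct-fit model with any $n>m$ and $\lambda>0$, the exponent can be $2^{-\Omega(m^2/\log m)}$ with one slice.
- A unique square completely positive factorization of a positive definite matrix of order $m$ can have best Hölder stability exponent $2^{-\Omega(m^2/\log m)}$. This obstruction does not depend on the algorithm.

Section 2 recalls the algorithm and the Łojasiewicz inequality. Section 3 gives a general rate theorem and states the lower bounds. Section 4 builds the equations behind them. Sections 5 and 6 treat the boundary and the interior, and Section 7 concludes. Longer proofs are collected in the appendices.

## 2. Preliminaries

### 2.1. Notations

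Norms are Euclidean or Frobenius norms, and $\mathbf 1$ is the all-ones vector. The inequality $A\ge0$ is entrywise. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. In analytic estimates, the implied constants may depend on the instance and the parameter $\delta$ below. In rates they may also depend on the run. In bounds on dimensions they are absolute.

The variable $x$ stands for $(A,D)$ or $A$, the objective is $f$, and the feasible polyhedron is $\mathcal M$. Derivatives of $f$ are taken within the affine hull of $\mathcal M$. With $\mathcal N_x\mathcal M$ the normal cone, the stationarity measure is
$$g(x)=\operatorname{dist}(0,\nabla f(x)+\mathcal N_x\mathcal M).$$
It splits over the blocks as $g^2=g_A^2+g_D^2$.

### 2.2. The BCD-SubG algorithm

Fix $0<\delta\le1/[n\sqrt{m(n-1)}]$. In model (1), if $g_D\ge g_A$, the algorithm minimizes exactly over $D$. Otherwise, and always in model (2), it picks a column $u$ of $A$ and indices $i\ne j$ with $u_j>0$. Let $h(\alpha)$ be the objective after the *elementary column transformation* (ECT)
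$$u\mapsto u+\alpha u_j(e_i-e_j),\qquad \alpha\in[-u_i/u_j,1].$$
The choice is *admissible* if $\operatorname{dist}(0,\partial h(0))\ge\delta g_A$, where $\partial h$ includes the normal cone of the interval.

If this distance is zero, the step is $\alpha^*=0$. Otherwise $\alpha^*$ is the first local minimizer of $h$ in the descent direction for (1), and the global minimizer for (2). In the latter case $h$ is a convex quadratic, so the two rules agree. A *run* is any sequence $\{x_k\}$ generated by admissible choices. We write $f_k=f(x_k)$ and $g_k=g(x_k)$.

The next lemma collects [1, Corollaries 3.4–3.5, Lemmas 4.2–4.3 and 5.1, and the proof of Theorem 3.3].

**Lemma 2.1 (Descent estimates [1]).** *Every run converges, and there is $\eta>0$ with the following properties.*

1. *Every step satisfies $f_k-f_{k+1}\ge\eta g_k\|x_{k+1}-x_k\|$. If $g_k=0$, then $x_{k+1}=x_k$.*
2. *An $A$-step satisfies $f_k-f_{k+1}\ge\eta g_k|\alpha^*|$ and $|h'(0)|\ge\eta g_k$.*
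3. *A $D$-step satisfies $f_k-f_{k+1}\ge\eta g_k^2$.*

### 2.3. Łojasiewicz inequality

We call $\theta\in(0,1/2]$ a *Łojasiewicz exponent* at $x^*\in\mathcal M$ if
$$|f(x)-f(x^*)|^{1-\theta}\lesssim g(x)\quad\text{for }x\in\mathcal M\text{ near }x^*.\tag{Ł}$$

We use two published inequalities. Let $\varphi$ be a polynomial of degree at most $d\ge2$ in $N$ variables, with $\varphi(0)=0$. Near $0$, D'Acunto and Kurdyka [5] give $|\varphi|^{1-\theta}\lesssim\|\nabla\varphi\|$ with $1/\theta=d(3d-3)^{N-1}$. The Bochnak–Łojasiewicz inequality [4] gives $|\varphi(z)|\le2\|z\|\|\nabla\varphi(z)\|$ near $0$.

**Lemma 2.2 (Constrained inequalities).** *At every $x^*\in\mathcal M$, inequality (Ł) holds with $\theta=9^{-n^2}$ for (2), and with $\theta=15^{-m(n+L)}$ for (1). Moreover, $|f(x)-f(x^*)|\le2g(x)\|x-x^*\|$ for $x\in\mathcal M$ near $x^*$.*

*Proof.* For $x$ near $x^*$, the smallest face of $\mathcal M$ containing $x$ also contains $x^*$. The restriction of $f$ to the affine hull of this face has gradient norm at most $g(x)$ at $x$. Apply the two inequalities to these finitely many restrictions, with $d=4$ for (2) and $d=6$ for (1). ∎

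## 3. General rate analysis

### 3.1. Upper bounds

The first two results give the benchmarks for our examples. Their proofs use standard arguments and are given in Appendix A.

**Proposition 3.1 (A rate for every instance).** *Suppose that (Ł) holds at the limit $x^*$ of a run, with $\theta<1/2$. Then*
$$f_k-f(x^*)\lesssim k^{-1/(1-2\theta)},\qquad\|x_k-x^*\|\lesssim k^{-\theta/(1-2\theta)}.$$
*In particular, every run is within $O(k^{-9^{-n^2}})$ of its limit for (2), and within $O(k^{-15^{-m(n+L)}})$ for (1).*

**Proposition 3.2 (Exact interior solutions).** *If a run for (2) converges to a nonsingular $A^*$ with positive entries and $f_{\rm indir}(A^*)=0$, then it converges linearly.*

### 3.2. Exact rates at degenerate minimizers

Let $\omega\ge2$ be an integer, and let $e$ be a nonnegative function on a set $\mathcal S$. We say that $e$ has *order $\omega$ at $z^*$ on $\mathcal S$* if
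$$e(z)\asymp\min_{|t|\le t_0}\big(\|z-\gamma(t)\|+|t|^\omega\big)\quad\text{for }z\in\mathcal S\text{ near }z^*.\tag{3}$$
Here $t_0>0$ is small, and $\gamma$ is an analytic curve with $\gamma(0)=z^*$, $\gamma'(0)\ne0$, and $\gamma(t)\in\mathcal S$ for $0\le t\le t_0$.

If $e$ is Lipschitz in a full neighborhood of $z^*$, then (3) follows from two facts:

- $e(\gamma(t))=O(|t|^\omega)$;
- for $z\in\mathcal S$ near $z^*$ and $\varepsilon=e(z)$, some $t$ satisfies $z=\gamma(t)+O(\varepsilon)$ and $|t|^\omega=O(\varepsilon)$.

We call a minimizer $x^*$ *$\omega$-slow* if it has the following two properties. First, its largest Łojasiewicz exponent is $1/(2\omega)$. Second, for each $\delta$ there is a relatively open subset of $\mathcal M$, with $x^*$ in its closure, from which every run satisfies
$$\|x_k-x^*\|\asymp k^{-1/(2\omega-2)},\qquad f_k-f(x^*)\asymp k^{-\omega/(\omega-1)}.\tag{4}$$
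Thus both bounds of Proposition 3.1 are attained at such a point.

**Theorem 3.3 (Exact rate).** *Let $x^*$ be a global minimizer of (1) or (2), and suppose that $(f-f(x^*))^{1/2}$ has order $\omega$ at $x^*$ on $\mathcal M$. Suppose also that $\nabla f(x^*)=0$, and that $\nabla^2f(x^*)$ is positive semidefinite and positive on every ECT direction. Then $x^*$ is $\omega$-slow.*

The proof is given in Appendix A.

### 3.3. Lower bounds for Semi-NNICA

In the following results, $c>0$ is an absolute constant. They are proved in Sections 5 and 6.

**Theorem 3.4 (Slow convergence on the boundary).** *For every sufficiently large $m$, there is $\omega\ge2^{cm^2/\log m}$ such that the following statements hold with $L=1$.*

1. *For $n=m$, there is a noise-free positive definite slice for which $f_{\rm indir}$ has exactly one feasible zero up to column permutations. This zero is nonsingular and $\omega$-slow.*
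2. *For every $n>m$ and $\lambda>0$, there is $A^*\in\Delta_n^m$ of full column rank with the following property. For $C^{(1)}=A^*A^{*\mathsf T}+\lambda\mathbf 1\mathbf 1^{\mathsf T}$, the point $(A^*,I)$ is the only global minimizer of $f_{\rm dir}$ up to column permutations, and it is $\omega$-slow.*

**Theorem 3.5 (Slow convergence in the interior).** *For every sufficiently large $n$, there is $\omega\ge2^{cn^2}$ with the following property. Let $A^*\in\Delta_n^n$ be nonsingular with positive entries, and let $\rho>0$. Then there are $L\le n(n+1)$ positive definite slices with $\|C^{(\ell)}-A^*A^{*\mathsf T}\|<\rho$ for which $A^*$ is an isolated, $\omega$-slow global minimizer of $f_{\rm indir}$.*

The slow runs in Theorem 3.5 satisfy the eventual-interiority assumption of [1]. Hence the sublinear rate in [1, Corollary 3.5] cannot be improved. Together with Proposition 3.1, the theorem shows that the worst-case exponent for (2) is $2^{-\Theta(n^2)}$, with or without that assumption.

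## 4. Constructing a degenerate Gram equation

We first perform $s^2$ successive squarings with one product of $2s\times2s$ matrices. Let $s\ge2$ be a power of two, and put $N=s^2$ and $\omega=2^N$. Take variables $\xi_{i,j}$ for $0\le i,j<s$. We also write $\xi_\tau=\xi_{i,j}$ for $\tau=si+j$, and we set $\xi_N=0$.

Define $2s\times2s$ matrices $X_0,U,V$ by
$$(X_0)_{i,j}=U_{i,\,j-i}=V_{j-i,\,j}=\xi_{i,j}.\tag{5}$$
Indices are taken modulo $2s$, and all other entries are zero. For $0\le\tau<N$, let
$$\Phi_\tau(\xi)=(UV)_{i,j}-\xi_{\tau+1}=\xi_\tau^2-\xi_{\tau+1}+\sum_{d\ne0}\xi_{i,j+d}\,\xi_{i-d,j}.\tag{6}$$
The sum runs over the integers $d$ for which both factors are defined. There is no wraparound, since two integers in $(-s,s)$ that agree modulo $2s$ are equal.

The index pattern in (5) is the one in Strassen's degeneration of matrix multiplication to a diagonal tensor [16]. For our purpose, its key property is that every unwanted product in (6) contains a variable *later* than $\xi_\tau$. This is the first factor if $d>0$, and the second if $d<0$.

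**Lemma 4.1 (Squaring chain).** *The function $\|\Phi\|$ has order $\omega$ at $0$ on $\mathbb R^N$, along a curve with $\xi_\tau(t)=t^{2^\tau}(1+O(t))$. The only nonnegative zero of $\Phi$ is $0$.*

Next we enforce the copies in (5). Let $\mathcal X$ be a space of $r\times r$ matrices defined by setting certain entries to zero. We call a map $\Psi$ on $\mathcal X$ *simple* if its components are selected entries of at most 83 matrix expressions. Each expression must be a difference of two terms of the form $S_1XS_2$ or $S_1XS_2XS_3$, with constant $0$–$1$ matrices $S_i$ of order $r$. Only the boundedness of the number 83 matters.

If $X_0,U,V$ are blocks of $X$, the quantities $(UV)_{i,j}-\xi_{\tau+1}$ are entries of two such expressions. Indeed, $\xi_{\tau+1}$ is $(X_0)_{i,j+1}$ for $j<s-1$, and $(X_0)_{i+1,0}$ for $j=s-1$. For the copies we use the shift routing of Lawrie's omega network [12], which costs a logarithm.

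**Lemma 4.2 (Routing).** *For some $r=O(s\sqrt{\log s})$, there is a simple map $\Psi$ such that $\|\Psi\|$ has order $\omega$ at $0$ on $\mathcal X$. Its curve satisfies $X(t)\ge0$ for small $t\ge0$, and its only nonnegative zero is $0$.*

Finally, we turn any simple map into a single equation $YY^{\mathsf T}=G$ with prescribed entries.

**Lemma 4.3 (Gram embedding).** *Let $\Psi$ be simple. There is a nonsingular $Y^*\in\{0,\pm1\}^{\nu\times\nu}$ with $\nu=O(r)$, and an affine space $\mathcal Y$ obtained by fixing some entries to their values in $Y^*$. A fixed submatrix of each $Y\in\mathcal Y$ equals $-X(Y)$, where $X(Y)\in\mathcal X$ and $X(Y^*)=0$. With $G=Y^*Y^{*\mathsf T}$, the following statements hold.*

1. *There is an analytic map $\widehat Y:\mathcal X\to\mathcal Y$, defined near $0$, with $\widehat Y(0)=Y^*$, $X(\widehat Y(X))=X$, and $\|\widehat Y(X)\widehat Y(X)^{\mathsf T}-G\|\lesssim\|\Psi(X)\|$.*
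2. *For $Y\in\mathcal Y$ near $Y^*$, we have $\|Y-\widehat Y(X(Y))\|+\|\Psi(X(Y))\|\lesssim\|YY^{\mathsf T}-G\|$.*
3. *Suppose that $Y\in\mathcal Y$, $YY^{\mathsf T}=G$, and $|Y_{ip}-Y^*_{ip}|\le1$ for all $i,p$. Then $\Psi(X(Y))=0$. If also $X(Y)=0$, then $Y=Y^*$.*

The proofs of the three lemmas are given in Appendix B.

## 5. Slow instances on the boundary

We use nonnegativity to prescribe entries of $Y$. Let $\Gamma_0$ be the $8\times9$ matrix with columns
$$3(e_1+e_2),\ 3(e_2+e_3),\ \dots,\ 3(e_7+e_8),\quad 2(e_1+e_4+e_7),\quad 2(e_2+e_5+e_8).$$
The first seven columns span the hyperplane orthogonal to $(1,-1,\dots,1,-1)$, and the eighth lies outside it. Thus $\Gamma_0$ has rank 8. Its kernel is spanned by
$$\kappa=(-2,0,0,-2,0,0,-2,3,3)^{\mathsf T}.$$
For $m\ge9\nu$, define two matrices with $m$ columns:
$$\Gamma=(I_\nu\otimes\Gamma_0)\oplus6I_{m-9\nu},\qquad K=(I_\nu\otimes\kappa^{\mathsf T},\ 0).$$
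The rows of $K$ span $\ker\Gamma$. Also $KK^{\mathsf T}=30I$, and every column of $\Gamma$ sums to 6.

**Lemma 5.1 (Rigid rows).** *Let $\Gamma'\ge0$ have the size of $\Gamma$. If $\Gamma'\Gamma'^{\mathsf T}=\Gamma\Gamma^{\mathsf T}$, then $\Gamma'=\Gamma$ up to column permutations. If $\Gamma'$ is near $\Gamma$, then $\|\Gamma'-\Gamma\|\lesssim\|\Gamma'\Gamma'^{\mathsf T}-\Gamma\Gamma^{\mathsf T}\|$.*

The proof is given in Appendix C.

**Theorem 5.2 (A unique but unstable factorization).** *For every sufficiently large $m$, there are $\omega\ge2^{cm^2/\log m}$ and a nonsingular $B^*\in\{0,1,\dots,200\}^{m\times m}$ with the following properties. Up to column permutations, $B^*$ is the only nonnegative $m\times m$ factor of $C=B^*B^{*\mathsf T}$. The function $\|BB^{\mathsf T}-C\|$ has order $\omega$ at $B^*$ on $\{B\ge0\}$. In particular,*
$$\|B-B^*\|\lesssim\|BB^{\mathsf T}-C\|^{1/\omega}$$
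*for $B\ge0$ near $B^*$, and no larger exponent is valid.*

*Proof.* Apply Lemmas 4.2 and 4.3 with the largest $s$ for which $9\nu\le m$. Then $s^2\ge cm^2/\log m$. Let $\mathcal B$ be the set of $Y\in\mathcal Y$ with $X(Y)\ge0$ and $|Y_{ip}-Y^*_{ip}|\le1$ for all $i,p$. This set is a product of intervals $[l,u]$ with integer endpoints $-2\le l\le u\le2$. By the two lemmas, $Y^*$ is the only solution of $YY^{\mathsf T}=G$ in $\mathcal B$.

For each interval, put $u'=4u+9l+36\ge u$ and $l'=-4u-9l-32\le l$, and let
$$z=(2u,0,0,2u',0,0,2u',-3l,-3l')^{\mathsf T}.$$
Then $z\perp\kappa$, and $z+y\kappa\ge0$ if and only if $l\le y\le u$. Let $\Xi$ be the $\nu\times m$ matrix whose $p$-th group of nine entries in row $i$ is the vector $z$ for position $(i,p)$. Its last $m-9\nu$ columns are zero. Since $\Gamma K^{\mathsf T}=0$ and $\Xi K^{\mathsf T}=0$, we have
$$B[Y]:=\begin{pmatrix}\Gamma\\ \Xi+YK\end{pmatrix},\qquad B[Y]B[Y]^{\mathsf T}=\begin{pmatrix}\Gamma\Gamma^{\mathsf T}&\Gamma\Xi^{\mathsf T}\\ \Xi\Gamma^{\mathsf T}&\Xi\Xi^{\mathsf T}+30YY^{\mathsf T}\end{pmatrix}.\tag{7}$$
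Moreover, $B[Y]\ge0$ if and only if $Y\in\mathcal B$.

Set $B^*=B[Y^*]$. Its entries are integers in $[0,200]$. It is nonsingular because $Y^*$ is nonsingular and the rows of $\Xi$ lie in the row space of $\Gamma$.

Let $B\ge0$ satisfy $BB^{\mathsf T}=C$. By Lemma 5.1, its upper block is $\Gamma$ after a column permutation. The off-diagonal block of (7) then gives $B=B[Y]$ for some $Y$. We have $Y\in\mathcal B$ and $YY^{\mathsf T}=G$, so $B=B^*$.

Now put $B(t)=B[\widehat Y(X(t))]$. This curve is nonnegative for small $t\ge0$, has nonzero derivative at $0$, and has Gram error $O(|t|^\omega)$.

Conversely, let $B\ge0$ be near $B^*$, with Gram error $\varepsilon$. By Lemma 5.1, its upper block is $\Gamma+O(\varepsilon)$. The off-diagonal block of (7) then gives $B=B[Y]+O(\varepsilon)$ for some $Y$. Since $B\ge0$, this $Y$ lies within $O(\varepsilon)$ of $\mathcal B$, so we may take $Y\in\mathcal Y$. The lower block gives $YY^{\mathsf T}=G+O(\varepsilon)$. Lemmas 4.3(2) and 4.2 yield $t$ with $B=B(t)+O(\varepsilon)$ and $|t|^\omega=O(\varepsilon)$. ∎

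*Remark 5.3.* Suppose that the sources are independent standard Gaussians. The laws of $T$ samples mixed by $B^*$ and by $B(t)$ have Kullback–Leibler divergence $O(Tt^{2\omega})$. Take $t$ to be a small multiple of $T^{-1/(2\omega)}$. By Pinsker's inequality, the two error probabilities of any test between these mixing matrices sum to at least $1/2$.

*Proof of Theorem 3.4.* In both parts, $f-\min f$ will be a sum of squares that vanish at the minimizer. Its gradient there is therefore zero, and its Hessian is positive semidefinite. We check uniqueness and the other hypotheses of Theorem 3.3.

*Part 1.* Take $C^{(1)}=C$. Let $A^*$ and $\gamma(t)$ be $B^*$ and $B(t)$ with columns scaled to sum to one. The data are noise-free. The constant block $\Gamma$ allows us to recover $B(t)$ smoothly from $\gamma(t)$, so $\gamma'(0)\ne0$.

For $A$ feasible or near $A^*$, rescale the columns by positive factors to obtain $B$ with $\operatorname{diag}(B^{\mathsf T}C^{-1}B)=\mathbf 1$. These factors are bounded above and away from zero. Every square matrix $Z$ satisfies $\|Z^{\mathsf T}Z-I\|=\|ZZ^{\mathsf T}-I\|$. Taking $Z=C^{-1/2}B$ gives
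$$f_{\rm indir}(A)^{1/2}\asymp\|B^{\mathsf T}C^{-1}B-I\|\asymp\|BB^{\mathsf T}-C\|.$$
The same identity gives $B(t)^{\mathsf T}C^{-1}B(t)=I+O(|t|^\omega)$. Theorem 5.2 now yields uniqueness and order $\omega$ along $\gamma$.

Let $a_p$ be the columns of $A^*$. The second derivative in the direction $v=e_i-e_j$ of column $p$ is
$$4\sum_\ell\sum_{q\ne p}\big(a_q^{\mathsf T}(C^{(\ell)})^{-1}v\big)^2.\tag{8}$$
The $a_q$ form a $C^{-1}$-orthogonal basis, so (8) vanishes only if $v$ is a multiple of $a_p$. This is impossible because $\mathbf 1^{\mathsf T}v=0$.

*Part 2.* Let $w\in\mathbb R^m$ equal $1/6$ on the rows of $\Gamma$ and $0$ elsewhere, so that $w^{\mathsf T}B(t)=\mathbf 1^{\mathsf T}$. Choose $\sigma$ larger than every column sum of $B^*$. Define
$$T=\begin{pmatrix}I_m/\sigma\\ w^{\mathsf T}-\mathbf 1^{\mathsf T}/\sigma\\0\end{pmatrix}\in\mathbb R^{n\times m},\qquad A^*=TB^*.$$
Then $TB(t)\in\Delta_n^m$ for small $t\ge0$. Unit column sums give $\mathbf 1^{\mathsf T}ADA^{\mathsf T}\mathbf 1=\operatorname{tr}D$. Expanding (1), we obtain
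$$f_{\rm dir}(A,D)=\|A^*A^{*\mathsf T}-ADA^{\mathsf T}\|^2+\lambda\|D-I\|^2+\lambda m+\lambda^2n^2.$$

Let $\varepsilon^2$ be the sum of the first two terms, and let $B/\sigma$ be the first $m$ rows of $A$. Then
$$D=I+O(\varepsilon),\qquad BB^{\mathsf T}=C+O(\varepsilon),\qquad AB^{\mathsf T}=TBB^{\mathsf T}+O(\varepsilon).$$
For small $\varepsilon$, the inverse of $B$ is bounded, so $A=TB+O(\varepsilon)$. Along $(TB(t),I)$, we have $\varepsilon=O(|t|^\omega)$. Theorem 5.2 gives uniqueness and order $\omega$. Finally, the second derivative in an ECT direction is $2\|a_pv^{\mathsf T}+va_p^{\mathsf T}\|^2>0$. ∎

## 6. Slow instances in the interior

With several slices, the noise can impose a different linear system on each column. The routing of Lemma 4.2 is then unnecessary, and the logarithm disappears.

**Lemma 6.1 (Columnwise constraints).** *For some $\nu=O(s)$, there are a nonsingular $Y^*\in\mathbb R^{\nu\times\nu}$ and linear subspaces $\mathcal V_1,\dots,\mathcal V_\nu$ such that*
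$$\|YY^{\mathsf T}-Y^*Y^{*\mathsf T}\|+\sum_p\operatorname{dist}(Ye_p,\mathcal V_p)$$
*has order $2^{s^2}$ at $Y^*$ on $\mathbb R^{\nu\times\nu}$.*

**Lemma 6.2 (Realization by small noise).** *Let $A^*\in\Delta_n^n$ be nonsingular, let $\mathcal R$ be a finite set of symmetric matrices with zero diagonal, and let $\rho>0$. There are $L\le n(n+1)$ positive definite slices within $\rho$ of $A^*A^{*\mathsf T}$, whose inverses have mean $(A^*A^{*\mathsf T})^{-1}$, with the following property. For all $A\in\Delta_n^n$ and $Z=(A^*)^{-1}A$,*
$$f_{\rm indir}(A)-f_{\rm indir}(A^*)\asymp\|ZZ^{\mathsf T}-I\|^2+\sum_{R\in\mathcal R}\|\operatorname{diag}(Z^{\mathsf T}RZ)\|^2.\tag{9}$$

The proofs are given in Appendix C.

*Proof of Theorem 3.5.* Apply Lemma 6.1 with the largest $s$ for which $2\nu\le n$. Then $\omega=2^{s^2}\ge2^{cn^2}$. In this proof, set
$$\Gamma=(I_\nu\otimes(1,1))\oplus I_{n-2\nu},\qquad K=(I_\nu\otimes(1,-1),\ 0),\qquad B[Y]=\begin{pmatrix}\Gamma\\YK\end{pmatrix}.$$
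The matrix $B^*=B[Y^*]$ is nonsingular. We use the coordinates $B=B^*Z$. The column-sum constraint on $A$ says that the first $n-\nu$ rows of $B$ sum to $\mathbf 1^{\mathsf T}$.

Write a column of $B$ as $(\beta,y)\in\mathbb R^{n-\nu}\times\mathbb R^\nu$. Consider the quadratic forms $\beta_p\beta_q$ for $p\ne q$, and $\beta_p\langle v,y\rangle$ for $p\le\nu$ and $v$ in a basis of $\mathcal V_p^\perp$. They vanish on the columns of $B^*$. In the coordinates $Z$, their matrices therefore have zero diagonal. Apply Lemma 6.2 to these matrices. By (9), $A^*$ is a global minimizer.

Let $A$ be near $A^*$, and let $\varepsilon^2$ be the right side of (9). The forms $\beta_p\beta_q$ and the column-sum constraint show that the upper block of $B$ is $\Gamma+O(\varepsilon)$. Since $BB^{\mathsf T}=B^*B^{*\mathsf T}+O(\varepsilon)$, we obtain
$$B=B[Y]+O(\varepsilon),\qquad YY^{\mathsf T}=Y^*Y^{*\mathsf T}+O(\varepsilon)$$
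for some $Y$. The remaining forms give $\operatorname{dist}(Ye_p,\mathcal V_p)=O(\varepsilon)$. By Lemma 6.1, $B=B[Y(t)]+O(\varepsilon)$ for some $t$ with $|t|^\omega=O(\varepsilon)$.

Conversely, the curve $B[Y(t)]$ corresponds to feasible matrices for small $t$, because $A^*$ is positive. Along it, $\varepsilon=O(|t|^\omega)$. Thus $(f_{\rm indir}-f_{\rm indir}(A^*))^{1/2}$ has order $\omega$, and $A^*$ is isolated.

At an interior minimizer, the gradient vanishes and the Hessian is positive semidefinite. If (8) vanished, averaging over $\ell$ would give $a_q^{\mathsf T}(A^*A^{*\mathsf T})^{-1}v=0$ for all $q\ne p$. This is impossible, as before. Theorem 3.3 completes the proof. ∎

## 7. Conclusions

The worst-case rate exponent of BCD-SubG for the indirect-fit model is $2^{-\Theta(n^2)}$, even at interior global minimizers. Convergence to a positive nonsingular exact solution is linear. Dropping either positivity or exactness allows exponents of size $2^{-n^{2-o(1)}}$. The direct-fit model with $n>m$ has similarly slow boundary minimizers. In all these examples the objective gap is $O(1/k)$, so it does not reveal how slowly the mixing matrix converges.

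The instances are specially constructed, the dimensions required are large, and the rates are asymptotic. The slices satisfy the hypotheses of the convergence results in [1], but we do not claim that they come from one higher-order cumulant tensor. For the noise-free indirect-fit model, a factor $\log n$ remains between our lower and upper bounds on $\log(1/\theta)$. Whether it can be removed is open.

## Appendix A. Proofs of the rate results

The next lemma adapts the usual count of drop steps in Frank–Wolfe methods [11].

**Lemma A.1 (Good steps).** *For the runs in a fixed sublevel set, there is $c_0>0$ such that any $nm$ consecutive steps include a* good *step, meaning one with $f_k-f_{k+1}\ge c_0g_k^2$.*

*Proof.* Sublevel sets are compact, so $h'$ and $h''$ are uniformly bounded on the feasible intervals. Steps with $g_k=0$ and all $D$-steps are good. For any other step, $\alpha^*\ne0$.

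If $\alpha^*$ is interior, then $h'(\alpha^*)=0$, so $|h'(0)|\lesssim|\alpha^*|$. The same bound holds if $\alpha^*=1$. In both cases, the step is good by Lemma 2.1(2). Otherwise $\alpha^*=-u_i/u_j<0$, and the number of positive entries of $A$ falls by one. This cannot happen $nm$ times in a row. ∎

*Proof of Proposition 3.1.* We follow the standard Łojasiewicz argument [2]. Put $\phi_k=f_k-f(x^*)$. If some $\phi_k$ is zero, the run is constant from then on by Lemma 2.1(1).

Otherwise, every late good step satisfies $\phi_k-\phi_{k+1}\gtrsim\phi_k^{2-2\theta}$. By convexity, it raises $\phi_k^{2\theta-1}$ by at least a fixed positive amount. No step lowers this quantity, so Lemma A.1 gives $\phi_k\lesssim k^{-1/(1-2\theta)}$.

For large $k$, concavity, Lemma 2.1(1) and (Ł) give
$$\phi_k^\theta-\phi_{k+1}^\theta\ge\theta\phi_k^{\theta-1}(\phi_k-\phi_{k+1})\gtrsim\|x_{k+1}-x_k\|.$$
Summing yields $\|x_k-x^*\|\lesssim\phi_k^\theta$. The last claim follows from Lemma 2.2. ∎

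*Proof of Proposition 3.2.* The matrices $\Lambda_\ell=A^{*\mathsf T}(C^{(\ell)})^{-1}A^*$ are diagonal and nonsingular. Call $p$ and $q$ equivalent if the $p$-th and $q$-th diagonal entries of $\Lambda_1^{-1}\Lambda_\ell$ agree for every $\ell$.

Let $A=A^*Z$ be feasible and near $A^*$, and put $\varepsilon=f_{\rm indir}(A)^{1/2}$. Then $Z^{\mathsf T}\Lambda_\ell Z=\Lambda'_\ell+O(\varepsilon)$, with $\Lambda'_\ell$ diagonal and near $\Lambda_\ell$. Hence
$$\Lambda_1^{-1}\Lambda_\ell Z=Z(\Lambda_1')^{-1}\Lambda'_\ell+O(\varepsilon).$$
It follows that $Z_{pq}=O(\varepsilon)$ for inequivalent $p,q$. Set these entries to zero to obtain a block diagonal matrix $\widetilde Z$.

Symmetric elimination within each block gives a block diagonal $T=I+O(\varepsilon)$ such that $(\widetilde ZT)^{\mathsf T}\Lambda_1\widetilde ZT$ is diagonal. The same then holds for every $\Lambda_\ell$, which is a multiple of $\Lambda_1$ on each block. Normalizing the columns of $A^*\widetilde ZT$ gives a zero $\bar A=A+O(\varepsilon)$ of $f_{\rm indir}$. It is feasible because $A^*$ is positive.

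Write $f_{\rm indir}=\|F\|^2$. Then $F'(A)(A-\bar A)=F(A)+O(\varepsilon^2)$, so $\langle\nabla f_{\rm indir}(A),A-\bar A\rangle\ge\varepsilon^2$ near $A^*$. Thus $g(A)\gtrsim\varepsilon$, which is (Ł) with $\theta=1/2$. The linear rate follows from [1, Corollary 3.5]. ∎

*Proof of Theorem 3.3.* Put $e=(f-f(x^*))^{1/2}$. Choose an affine function $t(x)$ that vanishes at $x^*$ and has derivative one along $\gamma'(0)$. Reparametrize $\gamma$ so that $t(\gamma(\tau))=\tau$. Since $|t(x)-\tau|\lesssim\|x-\gamma(\tau)\|$, estimate (3) becomes
$$e(x)\asymp\|x-\gamma(t(x))\|+|t(x)|^\omega.\tag{10}$$
In particular, $\|x-x^*\|\lesssim e(x)^{1/\omega}$. We work in a small open ball $\mathcal U$ about $x^*$, and write $e_k=e(x_k)$ and $t_k=t(x_k)$.

*Step 1: the run stays near $x^*$.* Near $x^*$, the function $f$ is uniformly strongly convex along ECT directions, and its gradient is small. An $A$-step therefore stops at the nearby zero of $h'$ or at an earlier endpoint. The $D$-subproblem is also uniformly strongly convex. Thus every step from $\mathcal U$ satisfies
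$$\|x_{k+1}-x_k\|\lesssim\|\nabla f(x_k)\|,\qquad\|x_{k+1}-x_k\|^2\lesssim e_k^2-e_{k+1}^2.$$
If $x_0\in\mathcal U$ and $e_0<\rho$ with $\rho$ small, induction shows that all iterates lie in $\mathcal U$, within $O(\rho^{1/\omega})$ of $x^*$. Moreover, for some $c_1$,
$$|t_{k+1}-t_k|\le c_1(e_k^2-e_{k+1}^2)^{1/2}.\tag{11}$$

*Step 2: upper bounds.* Lemma 2.2 and (10) give $g\gtrsim e^{2-1/\omega}$ in $\mathcal U$. This is (Ł) with $\theta=1/(2\omega)$. Lemma A.1 then forces $e_k\to0$, so $x_k\to x^*$. Proposition 3.1 gives the upper bounds in (4).

*Step 3: fast descent away from the curve.* Let $t=t(x)\ge0$ and $y=x-\gamma(t)$. Then $-y$ is a feasible direction, and $\|y\|\lesssim e(x)$. Since $\nabla^2f(x^*)\succeq0$, Taylor's formula gives
$$\langle\nabla f(x),y\rangle\ge e(x)^2-e(\gamma(t))^2-o(1)\|y\|^2\quad\text{as }x\to x^*.$$
Hence, if $\mathcal U$ is small enough, there is $c_2$ such that $e(x)>c_2t^\omega$ implies $g(x)\gtrsim e(x)$.

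Call an index $k$ *low* if $e_k\le c_2|t_k|^\omega$, and *high* otherwise. A good step from a high index with $t_k>0$ multiplies $e_k$ by at most a fixed factor less than one. By Lemma A.1 and (11), there is $c_3$ such that
$$|t_k-t_j|\le c_1\sum_{l=j}^{k-1}e_l\le c_3e_j\tag{12}$$
whenever all indices $l$ with $j<l<k$ are high and have $t_l>0$.

*Step 4: the run follows the curve.* Decrease $\rho$ so that $2c_2c_3|t_k|^{\omega-1}\le1$ for all iterates. Take the initial point in
$$\mathcal W=\{x\in\mathcal M\cap\mathcal U:\ e(x)<\rho,\ 2c_3e(x)<t(x)\}.$$
This set is relatively open and contains $\gamma(\tau)$ for all small $\tau>0$.

Suppose that $j=0$, or that $j$ is low with $t_j>0$. Then $c_3e_j\le t_j/2$. By induction on $k$, estimate (12) gives $t_k\ge t_j/2$ up to and including the next low index. Such an index exists because $t_k\to0$. Therefore every $t_k$ is positive. For large $k$, let $j\le k$ be the last low index. Then
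$$e_k\le e_j\le c_2t_j^\omega\le2^\omega c_2t_k^\omega.\tag{13}$$

*Step 5: lower bounds.* By (11), (13) and the Cauchy–Schwarz inequality,
$$|t_k-t_j|\le c_1\sqrt{k-j}\,e_j\lesssim\sqrt{k-j}\,t_j^\omega$$
for $k\ge j\ge k_0$. Enlarge $k_0$ so that $t_{j+1}\ge t_j/2$ for $j\ge k_0$.

For large $k$, let $j$ be the last index in $[k_0,k)$ with $t_j\ge2t_k$. Then $t_j\le2t_{j+1}<4t_k$, and so
$$t_k\le t_j-t_k\lesssim\sqrt k\,t_k^\omega.$$
Thus $t_k\gtrsim k^{-1/(2\omega-2)}$. With (10), this gives both lower bounds in (4). A Łojasiewicz exponent larger than $1/(2\omega)$ would now contradict Proposition 3.1. ∎

## Appendix B. Proofs of the embedding lemmas

*Proof of Lemma 4.1.* At $0$, the Jacobian of $\Phi_0,\dots,\Phi_{N-2}$ with respect to $\xi_1,\dots,\xi_{N-1}$ is $-I$. These equations therefore define an analytic curve $\xi(t)$ with $\xi_0=t$.

Let $\mu_\tau$ be the least order of vanishing among $\xi_\tau(t),\dots,\xi_{N-1}(t)$. For $\tau\le\sigma\le N-2$, equation (6) expresses $\xi_{\sigma+1}$ as $\xi_\sigma^2$ plus terms of order at least $1+\mu_{\sigma+1}$. Hence
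$$\mu_{\tau+1}\ge\min\{2\mu_\tau,\ 1+\mu_{\tau+1}\}.$$
It follows that $\mu_{\tau+1}\ge2\mu_\tau$, and so $\mu_\tau\ge2^\tau$. Using (6) again gives $\xi_{\tau+1}=\xi_\tau^2+O(t^{2^{\tau+1}+1})$. By induction, $\xi_\tau(t)=t^{2^\tau}(1+O(t))$.

The last component is $\Phi_{N-1}=\xi_{N-1}^2$, which equals $t^\omega(1+O(t))$ on the curve. Let $\xi$ be near $0$, with $\varepsilon=\|\Phi(\xi)\|$ and $t=\xi_0$. The first $N-1$ components give $\xi=\xi(t)+O(\varepsilon)$. The last then gives $|t|^\omega=O(\varepsilon)$.

Finally, a nonnegative zero satisfies $\xi_\tau^2\le\xi_{\tau+1}$ for every $\tau$. Since $\xi_N=0$, all its coordinates vanish. ∎

*Proof of Lemma 4.2.* Write $2s=2^b$. We use blocks $X_{-b},\dots,X_b$ of order $2s$. For each $(i,j)$, let $l\in[0,2s)$ be the residue of $j-i$. For $0\le u\le b$, place a copy of $\xi_{i,j}$

- in $X_u$, at row $i$ and column $2^uj+\lfloor l/2^{b-u}\rfloor \bmod 2s$;
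- in $X_{-u}$, at row $2^ui+\lfloor l/2^{b-u}\rfloor\bmod 2s$ and column $j$.

For $u=0$, both rules give position $(i,j)$. For $u=b$, they give the positions of $U$ and $V$ in (5).

No two copies collide. Indeed, a position in $X_u$ determines $i$, the last $b-u$ bits of $j$, and the first $u$ bits of $l$. Since $l\equiv j-i$, it also determines the last $b-u$ bits of $l$, and hence $j$. The argument for $X_{-u}$ is the same.

Arrange the blocks consecutively, row by row, in a $w\times w$ block matrix $X$, where $w=\lceil\sqrt{2b+1}\rceil$. Thus $r=2sw$. Let $\mathcal X$ allow arbitrary values at the copy positions and zeros elsewhere. Let $\Psi$ consist of the differences between consecutive copies and the quantities $(X_bX_{-b})_{i,j}-\xi_{\tau+1}$, with $\xi_{\tau+1}$ read in $X_0$.

Index the rows and columns of $X$ by $(\beta,z)\in\mathbb Z_w\times\mathbb Z_{2s}$. From one copy to the next, each index changes by one of the nine maps
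$$(\beta,z)\mapsto(\beta+\epsilon,\,z'),\qquad\epsilon\in\{0,\pm1\},\quad z'\in\{z,2z,2z+1\}.$$
The copy differences are therefore entries of at most 81 expressions $X-S_1XS_2$. With the two product expressions, this shows that $\Psi$ is simple. The copy differences are linear and determine all copies from $X_0$. The remaining claims follow from Lemma 4.1. ∎

*Proof of Lemma 4.3.* We first express $\Psi$ through entries of an inverse matrix. This is the standard representation of formulas by path sums [18].

Build a directed acyclic graph whose edges carry $r\times r$ matrices.

- Start with a reference edge labelled by $X\in\mathcal X$.
- For each expression, add a new source and sink, joined by two new internally disjoint paths. Label these paths by the successive factors of the two terms, negating the first factor of the second term. Replace each occurrence of $X$ by a new unrestricted unknown $X_e$, where $e$ is its edge.
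- For each such $e$, add a new source and sink. Join the source to the tail of $e$ with label $I$, and to the tail of the reference edge with label $-I$. Join the heads of these two edges to the sink with label $I$.

The number of vertices is bounded by an absolute constant. Let $\Theta$ be the block matrix of labels in a topological order, and put $P=I-\Theta$. Then $P$ is unit upper triangular, and the blocks of $P^{-1}$ are the path sums. The source–sink block for $e$ equals $X_e-X$. The source–sink block for an expression equals that expression, evaluated on the $X_e$.

Let $Q$ be an unknown matrix of the size of $P$. Fix to zero its source–sink blocks for all $e$, and the entries that correspond to components of $\Psi$. Let $P^*$ be the value of $P$ when all unknown labels vanish. No two constant edges are consecutive, so $Q^*=(P^*)^{-1}=2I-P^*$. This matrix has the required zeros.

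Now set
$$Y=\begin{pmatrix}P&W_1&0\\Q^{\mathsf T}&0&W_2\\W_3&V_1&V_2\end{pmatrix},\qquad Y^*=\begin{pmatrix}P^*&I&0\\Q^{*\mathsf T}&0&I\\I&-P^{*\mathsf T}&-Q^*\end{pmatrix},$$
where the $W_i$ are lower triangular and the $V_i$ are unrestricted. This defines $\mathcal Y$, and $X(Y)$ is the reference label. The first two block rows of $Y^*$ are independent. The third has full rank and is orthogonal to them. Hence $Y^*$ is nonsingular.

Put $G'=YY^{\mathsf T}$. Then $G'_{12}=PQ$, while $G_{12}=I$. Suppose that $G'$ equals $G$ with $(P,Q)=(P^*,Q^*)$, or that $Y$ is near $Y^*$. If the $W_i$ have nonnegative diagonals, the other blocks of $G'$ determine the $W_i$ and $V_i$ from $P$ and $Q$. When these blocks equal those of $G$, the formulas are
$$W_1=\operatorname{chol}(G_{11}-PP^{\mathsf T}),\qquad W_2=\operatorname{chol}(G_{22}-Q^{\mathsf T}Q),$$
$$V_1=-W_3P^{\mathsf T}W_1^{-\mathsf T},\qquad V_2=-W_3QW_2^{-\mathsf T},\qquad W_3=\operatorname{chol}(G_{33})\operatorname{chol}(H)^{-1}.\tag{14}$$
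Here $\operatorname{chol}$ is the lower Cholesky factor, and
$$H=I+P^{\mathsf T}(W_1W_1^{\mathsf T})^{-1}P+Q(W_2W_2^{\mathsf T})^{-1}Q^{\mathsf T}.$$
The Cholesky factor is analytic. Hence, if $Y$ is near $Y^*$ and $G'=G+O(\varepsilon)$, these formulas hold up to $O(\varepsilon)$.

To define $\widehat Y(X)$, set every $X_e=X$. Let $Q$ be $P^{-1}$ with the fixed entries replaced by zero, and use (14). Then $PQ=I+O(\|\Psi(X)\|)$, and the other blocks of the Gram matrix are exact. This proves (1).

If $YY^{\mathsf T}=G+O(\varepsilon)$, then $Q=P^{-1}+O(\varepsilon)$. The fixed entries of $Q$ give $X_e=X+O(\varepsilon)$ and $\Psi(X)=O(\varepsilon)$. Together with (14), this proves (2).

If $YY^{\mathsf T}=G$, then $Q=P^{-1}$, so $X_e=X$ and $\Psi(X)=0$. If also $X=0$, then $(P,Q)=(P^*,Q^*)$. The entry bounds in (3) make the diagonals of the $W_i$ nonnegative, so (14) gives $Y=Y^*$. ∎

## Appendix C. Proofs of the model-specific lemmas

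*Proof of Lemma 5.1.* Consider the graph of the nonzero off-diagonal entries of $\Gamma\Gamma^{\mathsf T}$. Each nontrivial component is the path $1,\dots,8$ together with the triangles $\{1,4,7\}$ and $\{2,5,8\}$. Path edges change the residue modulo 3, whereas triangle edges preserve it and have length 3 or 6. Hence there are no other triangles. The maximal cliques are therefore the $m$ column supports of $\Gamma$, and each edge lies in exactly one of them.

Suppose that $\Gamma'\ge0$ has the same Gram matrix. Every column of $\Gamma'$ is supported on a clique, and every edge and isolated vertex must be covered. There are only $m$ columns, so there is exactly one for each maximal clique.

The three pairwise products determine the entries of each triangle column. The diagonal entry at vertex 1 then determines the first entry of the column on $\{1,2\}$, and entry $(1,2)$ determines the second. Continuing along the path determines all path columns. The columns at isolated vertices are determined by the diagonal.

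Now let $\Gamma'$ be near $\Gamma$, with Gram error $\varepsilon$. If $i$ is outside the clique of column $p$, some $i'$ in that clique is not adjacent to $i$. Then $\Gamma'_{ip}\Gamma'_{i'p}\le\varepsilon$, so $\Gamma'_{ip}=O(\varepsilon)$. Setting these entries to zero changes the Gram matrix by $O(\varepsilon)$. The reconstruction above is smooth near $\Gamma$, which gives the estimate. ∎

*Proof of Lemma 6.1.* Let
$$X=\begin{pmatrix}X_0&U\\V&0\end{pmatrix},$$
with independent unknowns at the positions in (5). Let $\Psi$ consist only of the quantities $(UV)_{i,j}-\xi_{\tau+1}$. Apply the construction of Lemma 4.3 with $r=4s$. Define the $\mathcal V_p$ by the following homogeneous equations:

1. $Y_{ip}=Y^*_{ip}Y_{pp}$ at every fixed position $(i,p)$;
2. $P_{pp}=Q_{pp}$ for every $p$;
3. $V_{j-i,j}=(X_0)_{i,j}$, read in the reference block of $P$;
4. $U_{i,j-i}=(X_0)_{i,j}$, read in the corresponding block of $Q$.

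Each equation involves one column of $Y$, because $Y$ contains $P$ above $Q^{\mathsf T}$. In $\widehat Y(X)$, both $P$ and $Q$ have unit diagonal, and their reference blocks are $-X$ and $X$. All nonzero fixed entries lie in $P$.

Let $X(t)$ be given by (5) and the curve of Lemma 4.1. Then $Y(t)=\widehat Y(X(t))$ satisfies all four groups of equations, and its Gram error is $O(|t|^\omega)$.

Conversely, let $Y$ be near $Y^*$, with all residuals $O(\varepsilon)$. By the first group, $P$ is upper triangular up to $O(\varepsilon)$. Since $PQ=I+O(\varepsilon)$, we have $P_{pp}Q_{pp}=1+O(\varepsilon)$. The second group gives $P_{pp}=1+O(\varepsilon)$. Hence $Y$ lies within $O(\varepsilon)$ of $\mathcal Y$.

Lemma 4.3(2) now gives $Y=\widehat Y(X)+O(\varepsilon)$ with $\Psi(X)=O(\varepsilon)$. By the last two groups, (5) holds up to $O(\varepsilon)$. Lemma 4.1 yields $Y=Y(t)+O(\varepsilon)$ with $|t|^\omega=O(\varepsilon)$. ∎

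*Proof of Lemma 6.2.* The matrix $Z$ ranges over a bounded set and satisfies $Z^{\mathsf T}\mathbf 1=\mathbf 1$. Put $E=ZZ^{\mathsf T}-I$ and $H=Z^{\mathsf T}Z-I$. Then
$$\|E\|=\|H\|,\qquad\operatorname{tr}E=\operatorname{tr}H,\qquad Z\mathbf 1-\mathbf 1=E\mathbf 1,\qquad H\mathbf 1=Z^{\mathsf T}(Z\mathbf 1-\mathbf 1).\tag{15}$$
Let $z_p$ be the columns of $Z$. The matrices $S_{pq}=(z_pz_q^{\mathsf T}+z_qz_p^{\mathsf T})/2$ lie in the hyperplane
$$\mathcal H=\{S=S^{\mathsf T}:\ \mathbf 1^{\mathsf T}S\mathbf 1=1\}.$$
For a function $\psi$ on $\mathcal H$, write $[\psi]=\sum_{p\ne q}\psi(S_{pq})$.

First consider the convex quadratic
$$\psi_0(S)=(\operatorname{tr}S)^2+\frac{2\|S\mathbf 1\|^2+(n-2)\operatorname{tr}S}{n-1}.$$
We have $S_{pq}\mathbf 1=(z_p+z_q)/2$ and $\operatorname{tr}S_{pq}=z_p^{\mathsf T}z_q$. Thus $[\psi_0]=\|\operatorname{offdiag}H\|^2+\|Z\mathbf 1\|^2$. The off-diagonal entries and row sums of $H$ determine $H$ linearly. By (15),
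$$[\psi_0]-n=\|\operatorname{offdiag}H\|^2+\|Z\mathbf 1-\mathbf 1\|^2\asymp\|E\|^2.\tag{16}$$

Next, let $R$ and $T$ be symmetric, and put $J=\mathbf 1\mathbf 1^{\mathsf T}$. Direct expansion gives
$$[\|S\|^2]=\tfrac12\sum_{p\ne q}\big((1+H_{pp})(1+H_{qq})+H_{pq}^2\big),$$
$$[\langle R,S\rangle^2]=\operatorname{tr}\big(R(I+E)R(I+E)\big)-\|\operatorname{diag}(Z^{\mathsf T}RZ)\|^2,$$
$$[\langle T,S\rangle]=(\mathbf 1+E\mathbf 1)^{\mathsf T}T(\mathbf 1+E\mathbf 1)-\langle T,I+E\rangle.$$
Apart from the diagonal term in the second line, each right side is a constant, plus a linear function of $E$, plus $O(\|E\|^2)$. In the third line, the linear function is $\langle TJ+JT-T,E\rangle$. The map $T\mapsto TJ+JT-T$ on symmetric matrices has eigenvalues $-1$, $n-1$ and $2n-1$, so it is invertible.

Now define
$$\psi_1(S)=\mu_1\|S\|^2-\sum_{R\in\mathcal R}\langle R,S\rangle^2+\langle T,S\rangle.$$
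Choose $\mu_1$ so that $\psi_1$ is strictly convex. Then choose $T$ to cancel all terms linear in $E$. This gives
$$[\psi_1]=\text{const}+\sum_{R\in\mathcal R}\|\operatorname{diag}(Z^{\mathsf T}RZ)\|^2+O(\|E\|^2).$$
The constant is the value at $Z=I$, because every $R$ has zero diagonal. Put $\psi=\psi_1+\mu_0\psi_0$ with $\mu_0$ large. By (16), $[\psi]$ minus its value at $I$ is comparable to the right side of (9).

The quadratic $\psi$ is strictly convex, and every affine function on $\mathcal H$ is the restriction of a linear function. Hence, on $\mathcal H$,
$$\psi(S)=\text{const}+\sum_{\ell=1}^{L_0}\langle M_\ell,S\rangle^2$$
with symmetric $M_\ell$ and $L_0<n(n+1)/2$. Take the $2L_0$ slices
$$A^*(I\pm\zeta M_\ell)^{-1}A^{*\mathsf T}.$$
For small $\zeta>0$, they are positive definite and within $\rho$ of $A^*A^{*\mathsf T}$. Their inverses have the stated mean, and
$$f_{\rm indir}=2L_0\|\operatorname{offdiag}H\|^2+2\zeta^2[\psi]+\text{const}.$$
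The first term lies between $0$ and $2L_0\|E\|^2$, so (9) follows. ∎
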